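# Last-Mile Delivery Made Simple: A Short Proof of Simultaneous Guarantees under Bounded Capacities

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In last-mile delivery (LMD), a fleet of couriers must serve $n$ requests with small makespan and small total latency. Zeng, Tong and Chen (PVLDB 2019) state that their framework approximates both objectives within $6\rho$, given a $\rho$-approximation for a single-courier subproblem called $k$LMD. They conclude that both ratios can be made $O(\log n)$ when capacities are constant. We give a short, self-contained proof of this conclusion in a stronger form. If weights are at least 1 and capacities are integers bounded by a constant, a deterministic polynomial-time algorithm makes both ratios $O(1)$. The proof needs only minimum spanning trees and Hall's theorem. Our algorithm differs from the original one, whose $6\rho$ guarantee we show to be false for each objective. We recover that guarantee for one courier, and for any number of couriers when the subroutine plans for the whole fleet.

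## 1. INTRODUCTION

Last-mile delivery asks how couriers should carry goods from their origins to their destinations. Couriers care about the *makespan*, the time at which the last of them finishes. Requesters care about the *total latency*, the sum of the delivery times. The question is *whether one efficiently computable set of routes can be good for both*.

Zeng, Tong and Chen [14] give a positive answer, with ratio $O(\log n)$ for both objectives when capacities are constant. Their Theorem 1 states that a budget-doubling framework turns a $\rho$-approximation for $k$LMD into a $(6\rho,6\rho)$-approximation for LMD. Their Theorem 2 states that an algorithm called ESI has $\rho=O(\log n)$. This argument has two limitations.

**Limitation 1.** It relies on random tree embeddings [9] and a lower bound for dial-a-ride on trees [4]. It also assumes that all requests have the same length up to a constant factor.

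**Limitation 2.** Neither theorem holds for the algorithm it concerns. The first already fails with four couriers of equal capacity and an exact $k$LMD routine.

We address both limitations with a subroutine that plans for all couriers together. It cuts a minimum spanning forest into pieces and matches the pieces to couriers. Whenever the matching fails, the failure indicates which requests to postpone.

Call an instance *$c$-bounded* if every weight is at least 1 and every capacity is an integer at most $c$. Let $q\le c$ be the number of distinct capacities.

**Theorem 1.** *On $c$-bounded instances, LMD has a deterministic polynomial-time algorithm whose makespan is within $6q(16c+20)$ times the minimum and whose total latency is within $12q(16c+20)$ times the minimum. For constant $c$, both ratios are $O(1)$.*

Our contributions are the following.

- We prove Theorem 1. It implies the overall guarantee announced in [14], with no assumption on request lengths.
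- For constant $c$, the same argument gives the fleet-wide subroutine needed for a $(6\rho,6\rho)$ bound with $\rho=O(\log n)$. It also gives an $O(\log n)$-approximation for $k$LMD.
- We give counterexamples to Theorems 1 and 2 of [14].

We therefore do not prove Theorem 1 of [14] as printed. For arbitrary capacities, several couriers and only a single-courier subroutine, we obtain $O(\rho\log n)$ in place of $6\rho$. Also, our ratios grow as $qc$, whereas the calculation in [14] suppresses a factor $\sqrt c$.

Sec. 2 defines the problem and Sec. 3 discusses earlier work. Theorem 1 is proved in Secs. 4 and 5.1–5.4. The extensions are in Sec. 5.5 and the counterexamples in Sec. 6.

## 2. PROBLEM STATEMENT

### 2.1 Preliminaries

Travel times form a metric $\mathsf d$. There is a set $R$ of $n$ requests and a set $W$ of $m$ couriers. Request $r$ has origin $o_r$, destination $d_r$ and weight $c_r$. Courier $w$ has initial location $o_w$ and capacity $c_w$. Every request fits some courier.

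**Definition 1 (Route).** *A route of $w$ starts at $o_w$ and picks up and later delivers each of its requests, never carrying weight above $c_w$. It ends at its last delivery. The latency of a request is the time of its delivery.*

**Definition 2 (Plan).** *A $\delta$-plan gives every courier a possibly empty route of travel time at most $\delta$, on disjoint sets of requests. It is closed if this bound still holds when each courier returns to its initial location. A set $Q\subseteq R$ is $\delta$-feasible if some $\delta$-plan completes it.*

Skipping stops never lengthens a route, so subsets of $\delta$-feasible sets are $\delta$-feasible. Closed plans can be concatenated by adding their budgets and skipping repeated requests. For a vector $y$ indexed by requests, we write $y(Q)=\sum_{r\in Q}y_r$.

We scale travel times to integers. Requests that can be completed at time 0 are served first and removed, so every latency is at least 1.

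### 2.2 Problem Definition

**Definition 3 (LMD Problem).** *A solution is a plan that completes $R$. Its makespan is the longest travel time of a route, which equals the largest latency. Its total latency is the sum of all latencies. An $(\alpha,\beta)$-approximation returns one solution within factor $\alpha$ of the minimum makespan and within factor $\beta$ of the minimum total latency.*

**Definition 4 ($k$LMD Problem).** *Given one courier and an integer $k$, find a shortest route that completes exactly $k$ requests.*

The $O(\log n)$ analysis in [14] counts weights in whole units (its Lemma 4) and treats capacity as a constant (the proof of its Theorem 2). After rounding capacities down, such instances are $c$-bounded for constant $c$.

## 3. RELATED WORK

We group the closest results by their role in our proof.

**(1) Total latency.** Concatenating tours of geometrically growing length goes back to Blum et al. [3]. Golovin et al. [11] use this method to control all norms of the visit times at once. Our Sec. 4 is this standard argument, with the accounting of [14].

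For several depots, Chekuri and Kumar [5] prove that letting the vehicles choose greedily covers half of the optimum, and that this is tight in the oracle model. This loss is what the proof in [14] overlooks. Post and Swamy [13] obtain ratio 8.497 for point requests by linear programming. Das et al. [6] deduce ratio $25.488+\varepsilon$ for deliveries with unit capacity. We borrow their device of treating a delivery as a round trip from its origin.

**(2) Makespan.** Even et al. [8] approximate rooted min-max tree cover by splitting a minimum spanning forest and matching the pieces to roots. This is the closest ancestor of our Lemma 2. Gørtz et al. [12] use a failed matching to rebalance loads in preemptive dial-a-ride. Some restriction on capacity is to be expected in our non-preemptive setting. Under the Exponential Time Hypothesis, Zhao and Xiao [15] exclude ratios polylogarithmic in the capacity, even for one vehicle.

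**(3) Selecting requests.** Latency algorithms usually decide whom to serve first through $k$-MST algorithms such as [10], or through LP rounding. Combining those tools with [6, 8] is a natural way to obtain constant ratios, so our contribution lies in the proof rather than in the constants. We replace those tools by two elementary ideas. One is Bird's rule [2], which charges each vertex of a spanning tree for its parent edge. The other is proportional weight reduction, as in local ratio [1] and in filtering for robust statistics [7]. We are not aware of an earlier use of this combination in routing.

## 4. FRAMEWORK FOR LMD PROBLEM

### 4.1 Basic Idea

Let $u(t)$ count the requests with latency greater than $t$. The makespan is the first zero of $u$, and the total latency is $\int_0^\infty u(t)\,dt$. Multiplying $u$ by a constant preserves its first zero and only scales its integral. A subroutine may therefore *leave out* a constant times more requests than necessary.

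**Definition 5 (Planner).** *Let $\rho,\beta\ge1$. Given $R'\subseteq R$ and $\delta\ge1$, a $(\rho,\beta)$-planner returns a $\rho\delta$-plan on $R'$ that leaves out at most $\beta|R'\setminus Q|$ requests of $R'$, for every $\delta$-feasible $Q\subseteq R'$.*

### 4.2 Framework Details

**Algorithm 1: Doubling**

1. Set $R'\leftarrow R$.
2. For $i=0,1,2,\dots$, while $R'\ne\emptyset$:
   - Call the planner on $R'$ with $\delta=2^i$.
   - Append each returned route to the route of its courier.
   - Remove the completed requests from $R'$.

### 4.3 Approximation Analysis

**Theorem 2.** *For arbitrary capacities, Algo. 1 with a $(\rho,\beta)$-planner is a $(6\rho,6\beta\rho)$-approximation.*

*Proof.* Even if couriers return to their initial locations between rounds, every request assigned in rounds $0,\dots,i$ is delivered by time
$$\sum_{j<i}2\rho\,2^j+\rho\,2^i<3\rho\,2^i.$$

Fix any solution. Let $u^*(t)$ count its requests with latency greater than $t$, and let $u(t)$ be the same count for Algo. 1. For $t\ge1$, choose $i$ with $t\le2^i<2t$. The requests that the fixed solution delivers by time $t$ form a $2^i$-feasible set. Hence at most $\beta u^*(t)$ requests are unassigned after round $i$, and
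$$u(6\rho t)\le\beta\,u^*(t). \tag{1}$$
This also holds for $0\le t<1$, where $u^*(t)=n$.

Taking $t$ to be the makespan of the fixed solution gives the first ratio. Integrating (1) over $t\ge0$ gives the second. □

## 5. ALGORITHM FOR THE PLANNING PROBLEM

Fix a $c$-bounded instance, a set $R'$ and a budget $\delta$. Put
$$L=4(c+1)\delta,\qquad \lambda=16c+20.$$

### 5.1 Preprocessing

**Classes.** Split $R'$ into at most $q$ classes according to the smallest capacity that fits each request. We treat each class separately, using only the couriers able to carry its requests. Within a class, every courier can thus carry any single request.

**Reachability.** Courier $w$ *reaches* $r$ if $\mathsf d(o_w,o_r)+\mathsf d(o_r,d_r)\le\delta$. A request is *reachable* if some courier reaches it. In a $\delta$-plan, each courier reaches every request that it completes.

**Forest and prices.** Let $A$ be a set of reachable requests from one class. Place a node at $o_w$ for each courier $w$ and a node at $o_r$ for each $r\in A$. Give each request a parent node so that following parents always leads to a courier, and so that the total length of the parent edges is minimum. This is a minimum spanning tree computation with all couriers contracted to one node.

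Next, attach to each $r\in A$ a new leaf at $d_r$. Request $r$ *owns* its parent edge and its leaf edge, both of which touch $o_r$. Its *price* $p_r$ is their total length.

### 5.2 Basic Idea

Requests that a few couriers can complete have a small total price. If the pieces of the forest cannot be matched to couriers, Hall's theorem gives a set of requests with a large price that few couriers reach. Every $\delta$-plan must then miss at least half of that price. We charge these requests in proportion to their prices, and postpone a request once its charge reaches 1.

### 5.3 Algorithm Filter

The algorithm uses a procedure $\mathrm{Test}(A,b)$, built in Lemma 2, where $b\ge1$ is an integer. It returns one of the following:

- **(a)** $b$ closed $\lambda\delta$-plans that together complete $A$;
- **(b)** a nonzero vector $y\ge0$, supported on $A$, with $y(Q)\le y(A)/(2b)$ for every $\delta$-feasible $Q$.

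Theorem 1 needs only $b=1$.

**Algorithm 2: Filter (for one class)**

1. Set $x_r\leftarrow1$ if $r$ is reachable, and $x_r\leftarrow0$ otherwise.
2. Let $A=\{r:x_r>0\}$ and run $\mathrm{Test}(A,1)$.
3. In case (a), return the plan.
4. In case (b), set $x\leftarrow x-\varepsilon y$, where $\varepsilon=\min\{x_r/y_r:y_r>0\}$. Go to line 2.

### 5.4 Approximation Analysis

**Theorem 3.** *On $c$-bounded instances, running Algo. 2 on every class and concatenating the plans gives a polynomial-time $(q\lambda,2)$-planner.*

The proof has three steps:

(1) Lemma 1 bounds the price of a feasible set.

(2) Lemma 2 implements Test.

(3) We count the requests that Algo. 2 leaves out.

**Lemma 1.** *Every price is at most $\delta$. If a $\delta$-plan completes $Q\subseteq A$ using only couriers in $N$, then $p(Q)\le(c+1)\delta|N|$.*

*Proof.* We could make the parent of $r$ a courier $w$ that reaches it. By minimality, the parent edge of $r$ has length at most $\mathsf d(o_w,o_r)$. Hence $p_r\le\delta$.

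For the second claim, give each $r\in Q$ a new parent: the previous request of $Q$ picked up by its courier, or that courier if there is none. Keep all other parents. From any request, following parents leads to a courier or into $Q$, and from $Q$ it leads to a courier. The new edges have total length at most $\delta|N|$. By minimality, so do the old parent edges of $Q$.

Each $r\in Q$ is on board for time at least $\mathsf d(o_r,d_r)$, and a courier holds at most $c$ requests at once. So the leaf edges of $Q$ have total length at most $c\delta|N|$. □

**Lemma 2.** *$\mathrm{Test}(A,b)$ can be implemented in polynomial time for $b\le n$.*

*Proof.* Walk around each tree depth-first from its courier, traversing every edge twice. From each walk, repeatedly cut off the shortest suffix of whole edges that has length at least $L$. Call these suffixes *pieces*. By Lemma 1, each piece has length at most $L+\delta$. The remaining *stub* starts at the courier and is shorter than $L$.

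Join a piece to a courier if the courier reaches the owner of some edge of the piece. By Hall's theorem, a maximum matching with $b$ copies of each courier yields one of two outcomes.

*Case 1: every piece is assigned to an adjacent courier, with at most $b$ pieces per courier.* A piece passes within distance $\delta$ of its courier. The courier can go to that point, move back to the start of the piece, follow the whole piece, and return through the same point. This takes time at most $2\delta+2(L+\delta)$. Following the stub and returning takes at most $2L$.

In the $j$-th plan, each courier follows its $j$-th piece, if it has one. In the first plan it also follows its stub. Each plan is closed, with budget $4L+4\delta=\lambda\delta$. When a courier following a piece or stub steps from the node of $r$ to its leaf, it carries $r$ alone. Every $r\in A$ has such a step, so we obtain (a).

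*Case 2: some set $X$ of pieces has a set $N$ of neighbors with $|X|>b|N|$.* Let $B$ be the set of owners of the edges in $X$. Let $y$ equal $p$ on $B$ and zero elsewhere. Each edge is traversed only twice, so
$$2y(A)\ge L|X|>0.$$
Only couriers in $N$ reach requests in $B$. For any $\delta$-feasible $Q$, Lemma 1 therefore gives
$$y(Q)=p(Q\cap B)\le(c+1)\delta|N|\le\frac{L|X|}{4b}\le\frac{y(A)}{2b}.$$
This is (b). □

*Proof of Theorem 3.* First suppose that $R'$ is a single class, and fix a $\delta$-feasible $Q\subseteq R'$. Call $1-x_r$ the *charge* of $r$. Initially $Q$ has no charge, since its requests are reachable. By (b), line 4 adds no more charge to $Q$ than to $R'\setminus Q$. No request has charge above 1, so the total charge is at most $2|R'\setminus Q|$.

Every request left out has charge 1, so at most $2|R'\setminus Q|$ requests are left out. Summing these counts and the budgets over the classes gives a $(q\lambda,2)$-planner.

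Line 4 removes a request from $A$, so it runs at most $n$ times. Each run multiplies a common denominator of $x$ by one integer price, so all numbers have polynomial length. □

*Proof of Theorem 1.* Apply Theorem 2 with the planner of Theorem 3. Algo. 1 stops once $2^i$ is at least the minimum makespan, so the number of rounds is polynomial in the input length. □

### 5.5 Discussions

We now give valid versions of the two intermediate theorems of [14]. Put $h=\lfloor\log_2n\rfloor$.

**(1) Ratios $(6\rho,6\rho)$ with $\rho=O(\log n)$.** At the cost of a logarithmic factor, the filter completes as many requests as the best $\delta$-plan.

**Theorem 4.** *On $c$-bounded instances there is a polynomial-time $(\rho,1)$-planner with $\rho=q\lambda(h+1)$. With it, Algo. 1 is a $(6\rho,6\rho)$-approximation. On such instances, $k$LMD also has a polynomial-time $2\lambda(h+1)$-approximation.*

*Proof.* Consider one class and a $\delta$-feasible subset $Q$ of it. Initialize $x$ once. For $i=h,h-1,\dots,0$, run the loop of Algo. 2 with $\mathrm{Test}(A,2^i)$ until (a) occurs. At the end of stage $i$, let $A_i$ be the support of $x$ and let $M_i=\sum_r x_r$. Then $A_0\subseteq\dots\subseteq A_h$ and $M_i\le|A_i|$. Set $A_{-1}=\emptyset$ and $M_{-1}=0$.

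Outcome (b) cannot occur in stage $h$. Each singleton of $A$ is $\delta$-feasible, so (b) would give $y(A)\le n\,y(A)/2^{h+1}<y(A)$. Hence $x(Q)=|Q|$ after stage $h$.

For $i\ge1$, stage $i-1$ reduces $x(Q)$ by at most $2^{-i}(M_i-M_{i-1})$. At the end, $x(Q)\le M_0$. Thus
$$|Q|\le\sum_{i=0}^h2^{-i}(M_i-M_{i-1})\le\sum_{i=0}^h2^{-i}|A_i\setminus A_{i-1}|.$$
The last step holds because each of $M_0,\dots,M_h$ has a positive coefficient after collecting terms.

Among the $2^i$ plans of stage $i$, choose one that completes the most requests of $A_i\setminus A_{i-1}$. The $h+1$ chosen plans together complete at least $|Q|$ requests. Concatenating them over all classes gives the planner, and Theorem 2 gives the ratios.

For $k$LMD we have $q=1$. Try $\delta=1,2,4,\dots$ until the planner completes at least $k$ requests, and skip any surplus. The last $\delta$ is less than twice the optimum. □

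**(2) Arbitrary capacities.** Suppose that a $\rho$-approximation for $k$LMD is given. In a *sweep*, the couriers act in turn. Each runs the approximation on the unassigned requests for every $k$, and takes the route with the largest $k$ among those of length at most $\rho\delta$. The framework of [14] is Algo. 1 with one sweep per round.

**Theorem 5.** *For one courier, the framework of [14] is a $(6\rho,6\rho)$-approximation. For any number of couriers, using $h+1$ sweeps per round makes both ratios at most $12\rho(h+1)$.*

*Proof.* In its turn, a courier takes at least as many requests as it could complete in time $\delta$. For $m=1$, one sweep is therefore a $(\rho,1)$-planner.

For general $m$ we use the greedy argument of [5]. Fix a $\delta$-plan completing $Q\subseteq R'$. Let the *deficit* be $|Q|$ minus the number of requests assigned so far in this round. Suppose that a sweep changes the deficit from $\Delta$ to $\Delta'$ and leaves $Q'\subseteq Q$ unassigned. Each courier's share of $Q'$ was available in its turn, so
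$$\Delta-\Delta'\ge|Q'|\ge\Delta'.$$
After $h+1$ sweeps, the deficit is an integer at most $n/2^{h+1}<1$. Counting return trips, the sweeps form a $(2\rho(h+1),1)$-planner. Both claims now follow from Theorem 2. □

## 6. COUNTEREXAMPLES

### 6.1 The Original Framework

Lemmas 2 and 3 of [14] rely on one sweep assigning at least as many requests as any $\delta$-plan completes. However, a courier may take another courier's requests and leave behind its own, which the other cannot serve.

**Theorem 6.** *Run the framework of [14] with an exact $k$LMD routine, so that $\rho=1$, and with the couriers acting in input order.*

*(i) Its makespan ratio exceeds 6 on an instance with four couriers of capacity 3 and eight requests of weight 1.*

*(ii) If capacities may differ and grow with $n$, its makespan ratio can be $\Omega(\sqrt n)$ while its total latency ratio is $\Omega(\log n)$.*

*Proof.* Let $m=2^H$ with $H\ge1$. We define a tree metric with sites $0,\dots,m-1$.

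- Site $i$ is a path $a_i,s_i,t_i$ with $\mathsf d(a_i,s_i)=1$ and $\mathsf d(s_i,t_i)=4$.
- Courier $i$ starts at $a_i$. *Bundle* $i$ is a set of requests from $s_i$ to $t_i$.
- For each $j\ge1$, let $2^g$ be the largest power of two dividing $j$. Join $a_{j-2^g}$ to $s_j$ by an edge of length $2^{g+3}-4$.

In both parts, courier $i$ can carry all of bundle $i$ at once. So there is a solution with makespan 5 and total latency $5n$. Nothing is assigned at budgets 1, 2 and 4.

*(i)* Take $m=4$ and bundle sizes $1,2,2,3$. At budget 8, courier 0 can serve bundle 0 or bundle 1, but not requests from both. It takes the larger bundle 1. Courier 1 needs time 10 for bundle 0 and takes nothing. In the same way, courier 2 takes bundle 3 and courier 3 takes nothing.

At budget 16, courier 0 can serve bundle 0 or bundle 2, but not requests from both. It takes bundle 2. Its route $a_0,s_1,t_1,s_2,t_2$ has length
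$$4+4+20+4=32>6\cdot5.$$

*(ii)* Give bundle $j$ exactly $m+j$ requests, so that $m^2\le n<3m^2/2$. Let each of them have weight $(n+1)^{m-j}$, and give courier $i$ capacity $n(n+1)^{m-i}$. Courier $i$ can then carry any whole bundle $j\ge i$, but no request of a bundle $j<i$.

We claim that, for $0\le g\le H$, the bundles unassigned before the round with budget $2^{g+3}$ are exactly those whose index is divisible by $2^g$. This holds for $g=0$. Assume it for some $g<H$, and split the sites into consecutive blocks of size $2^{g+1}$. Edges between blocks have length at least $2^{g+4}-4$, which exceeds the budget.

The block starting at $i$ has two unassigned bundles, $i$ and $j=i+2^g$. Courier $i$ acts first in this block. The path from $a_i$ through $s_j$ to $t_j$ uses exactly the budget and avoids $t_i$. So the courier cannot serve requests from both bundles, and it takes the larger bundle $j$. No other courier in the block can carry a request of bundle $i$. This proves the claim.

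For each $g<H$, the round thus assigns $m/2^{g+1}$ bundles of at least $m$ requests each, all with latency at least $2^{g+3}$. The makespan is at least $4m$ and the total latency is at least $4m^2H$. The two ratios are at least $4m/5$ and $8H/15$. □

### 6.2 The Original $k$LMD Algorithm

ESI builds a hierarchy of clusters by cutting with balls. The radii halve at each level, from at least a quarter of the diameter down to at most 1. It then selects the first $k$ requests met by a depth-first search from the courier's leaf. The search finishes each cluster before leaving it [14, Algos. 2–3 and Example 5].

**Theorem 7.** *ESI can have ratio $\Omega(n)$ for every outcome of its random choices, even when the capacity, all weights and all request lengths equal 1.*

*Proof.* For $k\ge2$, take $k$ *near* sites, with distance $k$ between points of different sites. One site holds the courier. Each of the others holds one request of length 1. A *far* site, at distance $8k$ from every near point, holds $k$ identical requests of length 1. Thus $n=2k-1$, and serving the far requests takes time at most $10k$.

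Some level has radius in $(k,2k]$. At that level and above, each ball contains either all near points or none. At that level, no ball contains both near and far points. The near points therefore form a cluster, and ESI selects all $k-1$ near requests. Its route has length at least $k(k-1)$, so its ratio is at least $(k-1)/10$. □

## 7. CONCLUSION

On $c$-bounded instances with constant $c$, one set of routes approximates both makespan and total latency within constant factors. The proof consists of budget doubling, a spanning-tree exchange, Hall's theorem and a charging argument. It establishes the overall guarantee announced in [14], although the two theorems used there to derive it fail as stated. We leave open whether, for arbitrary capacities, some other reduction to single-courier $k$LMD achieves $O(\rho)$ for both objectives.
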